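# Sharp conditions on the mixing distribution for a family of probability generating functions induced by shock models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Roychoudhury and Bhattacharjee (2008) showed that if $\int yz(1-z+yz)^{-1}Q(dy)$ is a probability generating function, then the probability measure $Q$ on $(0,\infty)$ has no mass in $[2,\infty)$. They asked whether there is a sharper necessary condition. We show that the largest possible value of $Q[y,\infty)$ is $(2y-1)^{-2}$ for $1<y\le 3/2$ and $1-y/2$ for $3/2\le y\le2$. We also characterize the possible supports of $Q$ and its possible restrictions to $(1,2)$. The latter are described exactly by a family of integral inequalities, and to within a factor $21/20$ by a single explicit one. The method also gives sharp left tail bounds for real valued mixing variables of Poisson and negative binomial laws.

## 1. The Problem

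A Poisson shock model (Esary et al. [2]) can have a completely monotone survival function even though its shock resistance probabilities are not completely monotone. This observation of Roychoudhury and Bhattacharjee [7] rests on a question about probability generating functions (p.g.f.s). Call a probability measure $Q$ on $(0,\infty)$ *admissible* if

$$\phi(z)=\int_0^\infty\frac{yz}{1-z+yz}\,Q(dy),\qquad 0<z<1, \tag{1.1}$$

is the p.g.f. of a positive integer valued random variable $N$. Which $Q$ are admissible?

Every $Q$ carried by $(0,1]$ is admissible, since (1.1) is then a mixture of geometric p.g.f.s. The main necessary condition in [7, Theorem 2.4] is $Q[2,\infty)=0$. That paper also gives examples with mass in $(1,2)$, whose supports end below $9/7$, and leaves open whether the condition can be sharpened.

We know of no later work on this question. The closest results concern other kernels. Kemp and Kemp [5] obtained the Hermite law by mixing Poisson probabilities over a normal distribution, and Kella and Löpker [4] studied binomial mixing beyond the unit interval. Townes [8] gave an odd moment criterion for Poisson mixtures with a real valued mixing variable, together with qualitative tail conditions and two-point examples.

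Our answer is expressed through the function

$$B(y)=\begin{cases}(2y-1)^{-2},&1<y\le 3/2,\\ 1-y/2,&3/2\le y\le 2.\end{cases} \tag{1.2}$$

We prove that every admissible $Q$ satisfies $Q[y,\infty)\le B(y)$, and that for each $y\in(1,2)$ exactly one admissible $Q$ attains the bound. The theorem of [7] is the endpoint case $y=2$. We then determine which measures $\nu$ on $(1,2)$ are restrictions of admissible measures. In particular, $\int B^{-1}d\nu\le1$ is sufficient and $\int B^{-1}d\nu\le 21/20$ is necessary, where $B^{-1}=1/B$. We also find all possible supports, and apply the results to shock models.

Bounding a measure by means of dual test functions is the classical method of Chebyshev and Markov (Karlin and Studden [3]). The work here lies in finding suitable test functions when there are infinitely many moment constraints.

## 2. Motivation and main results

Suppose shocks arrive in a Poisson process of intensity $\lambda$ and a device fails at the $N$th shock. With $\bar P_k=P(N>k)$, its survival function is

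$$\bar S(t)=e^{-\lambda t}\sum_{k=0}^\infty \bar P_k\frac{(\lambda t)^k}{k!}. \tag{2.1}$$

Following Bhattacharjee [1], we say that $S$ has a *strongly decreasing failure rate* (SDFR) if $\bar S(t)=Ee^{-t\Theta}$ for a positive random variable $\Theta$. Such an $S$ has the form (2.1) exactly when the law of $\Theta/\lambda$ is admissible [7, Theorem 2.3]. The proof of the next lemma contains this fact. The lemma is essentially in [7], and we prove it for completeness.

**Lemma 2.1.** *Let $Y\sim Q$. Then $Q$ is admissible iff $Y$ has finite moments of all orders and*

$$E\{Y(1-Y)^k\}\ge0,\qquad k=1,3,5,\dots. \tag{2.2}$$

*In that case $Q(0,2)=1$ and $P(N>k)=E(1-Y)^k$.*

*Proof.* Let $N$ be positive integer valued with p.g.f. $\psi$, and consider the identity

$$Ee^{-tY}=e^{-t}\sum_{k=0}^\infty P(N>k)\frac{t^k}{k!},\qquad t\ge0. \tag{2.3}$$

With $z=1/(1+s)$, the Laplace transforms of its two sides at $s>0$ are $z\{1-\phi(z)\}/(1-z)$ and $z\{1-\psi(z)\}/(1-z)$. Thus (2.3) is equivalent to $\phi=\psi$.

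Suppose (2.3) holds. Its right side is smooth on the whole line, so differentiating and letting $t\downarrow0$ shows, by monotone convergence, that all moments of $Y$ are finite. Multiplying by $e^t$ and differentiating gives $P(N>k)=E(1-Y)^k$. Hence $E\{Y(1-Y)^k\}=P(N=k+1)\ge0$.

Conversely, assume that the moments are finite and (2.2) holds. The same inequality is automatic for even $k$, so $E(1-Y)^k$ is nonincreasing in $k$. The even moments of $1-Y$ are then at most 1, which gives $Y\le2$ almost surely. Letting $k\to\infty$ in (2.2) gives $Q\{2\}=0$. Therefore $E(1-Y)^k$ decreases from 1 to 0 and is the tail of some $N$. Expanding $Ee^{t(1-Y)}$ yields (2.3). □

No inequality in (2.2) can be omitted. Given an odd $j$, let $Q$ have atoms at $1/2,\ 7/8,\ 5/4$, with $yQ\{y\}$ proportional to $4^{-j}/2,\ 1,\ 2^{1-j}$ respectively. The left side of (2.2) is a positive multiple of $(2^{-k}-2^{-j})^2-4^{-j}/2$, which is negative for $k=j$ and for no other odd $k$. We therefore need a way to combine all the inequalities.

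**Definition 2.1.** (i) A *test function* is a series $g(v)=\sum_{k\text{ odd}}c_kv^k$ with all $c_k\ge0$ and $(1-v)g(v)\le1$ on $[0,1)$. We put $T_g(y)=1+yg(y-1)$ for $1<y<2$.

(ii) A *completion* of a finite measure $\nu$ on $(1,2)$ is an admissible $Q$ whose restriction to $(1,2)$ is $\nu$.

Let $Q$ be a probability measure on $(0,2)$. Write $\nu$ for its restriction to $(1,2)$, and $\rho$ for the image under $v=1-y$ of its restriction to $(0,1]$. Set

$$\nu_k=\int y(y-1)^k\,\nu(dy),\qquad \rho_k=\int(1-v)v^k\,\rho(dv).$$

Condition (2.2) says that $\nu_k\le\rho_k$ for odd $k$. For admissible $Q$ and any test function $g$, Tonelli's theorem gives

$$\int yg(y-1)\,d\nu=\sum c_k\nu_k\le\sum c_k\rho_k=\int(1-v)g(v)\,d\rho\le\rho[0,1). \tag{2.4}$$

Since $\rho[0,1)=1-\nu(1,2)$, we obtain

$$\int T_g\,d\nu\le1. \tag{2.5}$$

How large can a test function be at a given point? The next lemma, applied to $C(x)=1/(1-x)$, supplies an optimal one with at most two terms. We state it for a general $C$ for later use.

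**Lemma 2.2.** *Let $C(x)=\sum_{k\ge0}\gamma_kx^k$ have positive coefficients and radius of convergence $R\in(0,\infty]$. Suppose that $m(x)=xC'(x)/C(x)$ satisfies*

$$xm'(x)\ge m(x)\ \text{ on }(0,R),\qquad m(R-)=\infty. \tag{2.6}$$

*Let $x_1$ solve $m(x_1)=1$. For $0<a<R$, put $b=\max(a,x_1)$. There is an odd polynomial $g_a$ with nonnegative coefficients such that $g_a\le C$ on $[0,R)$, with equality only at $b$, and $g_a(a)=aC(b)/b$.*

*Proof.* The function $m$ increases strictly from 0 to $\infty$, so $x_1$ is well defined. Choose the odd integer $k$ with $k\le m(b)<k+2$, put $\tau=\{m(b)-k\}/2$, and define

$$g_a(x)=C(b)\{(1-\tau)(x/b)^k+\tau(x/b)^{k+2}\}.$$

The function $h(x)=xg_a'(x)/g_a(x)$ satisfies $h\ge k\ge1$, $h(b)=m(b)$, and

$$xh'(x)=\{h(x)-k\}\{k+2-h(x)\}\le1.$$

For $x>x_1$ we have $xm'(x)\ge m(x)>1$. Thus $m-h$ is strictly increasing on $[x_1,R)$ and vanishes at $b$. On $(0,x_1)$ we have $m<1\le h$. It follows that

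$$x\frac{d}{dx}\log\frac{C(x)}{g_a(x)}=m(x)-h(x)$$

is negative on $(0,b)$ and positive on $(b,R)$. So $C/g_a$ has its unique minimum, equal to 1, at $b$. Also $g_a(0)=0<C(0)$.

The formula for $g_a(a)$ is immediate if $a=b$. If $a<b$, then $m(b)=1$, so $g_a$ is linear and the formula holds again. □

This gives the sharp tail bound.

**Theorem 2.1.** *If $Q$ is admissible and $1<y<2$, then*

$$Q[y,\infty)\le B(y).$$

*Equality holds for exactly one admissible measure, namely*

$$Q_y=B(y)\,\delta_y+\{1-B(y)\}\,\delta_{\min(1/2,\,2-y)}.$$

*Proof.* For $C(x)=1/(1-x)$ we have $m(x)=x/(1-x)$, so (2.6) holds and $x_1=1/2$. Put $a=y-1$ and $b=\max(a,1/2)$. Then $g=g_a$ is a test function, and

$$T_g(y)=1+\frac{ya}{b(1-b)}=\frac1{B(y)}. \tag{2.7}$$

Since $T_g$ is positive and strictly increasing, (2.5) gives

$$\frac{Q[y,\infty)}{B(y)}\le\int T_g\,d\nu\le1.$$

Equality in the first step forces $\nu$ to be concentrated at $y$. By (2.4), equality in the second forces $\rho$ to be concentrated where $(1-v)g(v)=1$, that is, at $b$. Thus only $Q_y$ can attain the bound.

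For $Q_y$ itself, (2.7) gives

$$\rho_k=\{1-B(y)\}(1-b)b^k=B(y)\,ya\,b^{k-1}\ge B(y)\,ya^k=\nu_k,\qquad k\ge1.$$

Hence $Q_y$ is admissible. □

Theorem 2.1 treats one threshold at a time. Which measures can occur as the whole of $Q$ beyond 1? For a finite measure $\nu$ on $(1,2)$, define

$$\|\nu\|=\sup_g\int T_g\,d\nu,$$

where the supremum is over all test functions.

**Theorem 2.2.** *A finite measure $\nu$ on $(1,2)$ has a completion iff $\|\nu\|\le1$.*

*Proof.* Necessity is (2.5). Suppose $\|\nu\|\le1$. Taking $g=0$ shows that $s=1-\nu(1,2)\ge0$. Let $M$ be the weakly compact set of measures of mass $s$ on $[0,1]$. Let $M_n$ be its closed subset defined by $\rho_k\ge\nu_k$ for odd $k\le n$.

Suppose some $M_n$ is empty. The compact convex set of vectors $(\rho_k)_{k\le n,\,k\text{ odd}}$, $\rho\in M$, is then disjoint from the closed orthant $\{x:x_k\ge\nu_k\text{ for all }k\}$. Strict separation gives coefficients $c_k$, not all zero, with

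$$s\max_{0\le v\le1}(1-v)\sum c_kv^k<\sum c_k\nu_k.$$

These coefficients are nonnegative, because the separating functional is bounded below on the orthant. Rescale them so that the maximum is 1. Then $g=\sum c_kv^k$ is a test function with $\int T_g\,d\nu>1$, a contradiction.

By compactness, some $\rho$ lies in every $M_n$. Move any mass it has at 1 to 0, which changes no $\rho_k$ with $k\ge1$. By Lemma 2.1, the sum of $\nu$ and the image of $\rho$ under $y=1-v$ is a completion. □

The supremum $\|\nu\|$ can be evaluated to within five percent by one integral.

**Theorem 2.3.** *For every finite measure $\nu$ on $(1,2)$,*

$$\|\nu\|\le\int\frac{\nu(dy)}{B(y)}\le\frac{21}{20}\,\|\nu\|. \tag{2.8}$$

*The first inequality is an equality if $\nu$ is carried by $(1,3/2]$. Some positive multiple of $\nu$ has a completion iff*

$$\int\frac{\nu(dy)}{2-y}<\infty. \tag{2.9}$$

*Proof.* Applying (2.5) to $Q_y$ shows that $T_g(y)\le1/B(y)$ for every test function $g$. This proves the first inequality. The test function $g(v)=4v$ has $T_g=1/B$ on $(1,3/2]$, which proves the assertion about equality.

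For the second inequality, take

$$g(v)=\frac{15}{4}v+\frac{2v^5}{1-v^2},$$

and put

$$D(v)=1+v-(1-v^2)g(v)=1-\tfrac{11}{4}v+\tfrac{15}{4}v^3-2v^5.$$

The identity

$$4D(v)=(1-v)\Big\{8\big(v^2+\tfrac v2-\tfrac23\big)^2+\tfrac53\big(v-\tfrac12\big)^2+\tfrac1{36}\Big\}$$

shows that $D\ge0$ on $[0,1]$. Hence $g$ is a test function. It remains to check that $BT_g\ge20/21$ on $(1,2)$.

If $y\le3/2$, then $u=y(y-1)\le3/4$, and

$$B(y)T_g(y)\ge\frac{1+15u/4}{1+4u}\ge\frac{61}{64}>\frac{20}{21}.$$

If $y\ge3/2$, then $B(y)T_g(y)=1-D(y-1)/2$, so we need $D\le2/21$ on $[1/2,1]$. At the endpoints, $D(1/2)=1/32$ and $D(1)=0$. Since $4D'(v)=-(40v^4-45v^2+11)$, the only interior local maximum occurs at $v^2=(45+\sqrt{265})/80\in(0.76,0.77)$. At that point,

$$1-D(v)=v\Big\{2\big(v^2-\tfrac{15}{16}\big)^2+\tfrac{127}{128}\Big\}>0.87\times1.048>\frac{19}{21}.$$

This proves (2.8).

Finally, $(2-y)/B(y)$ increases from 1 to 2 on $(1,3/2]$ and equals 2 on $[3/2,2)$. Criterion (2.9) now follows from (2.8) and Theorem 2.2. □

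For example, an admissible $Q$ can have a density proportional to $(2-y)^\alpha$ near 2 iff $\alpha>0$. Also, (2.9) implies that each fixed admissible $Q$ satisfies $Q[y,2)=o(2-y)$ as $y\uparrow2$, although the best uniform bound is linear.

The extremal measures in Theorem 2.1 have a single atom in $(0,1]$. A similar rigidity holds whenever the condition of Theorem 2.2 is tight. The argument parallels those used for canonical representations [3] and for maximum likelihood mixing distributions (Lindsay [6]).

**Theorem 2.4.** *Suppose $\|\nu\|=1$. The restriction to $(0,1]$ of any completion of $\nu$ is purely atomic. Its atoms lie in $(0,1/2]$ and can accumulate only at 0. If in addition $\nu$ is carried by $(1,u]$ for some $u<2$, then the completion is unique and has finitely many atoms in $(0,1]$.*

*Proof.* Every test function satisfies $|g(z)|\le1/(1-|z|)$ in the unit disc. By Montel's theorem, a maximizing sequence for $\|\nu\|$ has a subsequence converging locally uniformly to a test function $g=\sum c_kv^k$. The functions $T$ along the sequence are bounded by $1/B$, which is $\nu$-integrable by (2.8). Hence $\int T_g\,d\nu=1$. Moreover $g\ne0$, since $4v$ gives a strictly larger integral than 0 does.

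Put $H(v)=1-(1-v)g(v)$, $Z=\{v\in[0,1):H(v)=0\}$ and $I=\{k:c_k>0\}$. For any completion, equality holds throughout (2.4). Therefore

$$\rho\text{ is carried by }Z,\qquad \rho_k=\nu_k\ \text{ for }k\in I. \tag{2.10}$$

The function $H$ is analytic in the disc, nonnegative on $[0,1)$ and strictly decreasing on $[0,1/2]$. So $Z$ lies in $[1/2,1)$ and can accumulate only at 1. This proves the first two assertions.

Now let $\nu$ be carried by $(1,u]$. We find a finite set $Z'$, independent of the completion, which carries $\rho$ and satisfies $|Z'|\le|I|$.

If $I$ is finite, $H$ has at most $2|I|+1$ terms. By Descartes' rule it has at most $2|I|$ positive zeros, counted with multiplicity. Every point of $Z$ is a multiple zero, so we can take $Z'=Z$.

If $I$ is infinite, then $\rho_k=\nu_k\le2(u-1)^k$ for arbitrarily large $k$. This forces $\rho(u-1,1)=0$, so we can take $Z'=Z\cap[0,u-1]$.

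In either case, choose $|Z'|$ of the equations in (2.10). They form a nonsingular generalized Vandermonde system for the numbers $(1-v)\rho\{v\}$, $v\in Z'$. Hence they determine $\rho$. □

The question in [7] can also be read as one about supports alone. Can the number 2 be lowered? It cannot: the density $1-y/2$ on $(0,2)$ makes every expression in (2.2) vanish by symmetry. There is, however, a constraint linking the two ends of the support.

**Theorem 2.5.** *A nonempty closed set $K\subset[0,2]$ is the support of an admissible measure iff neither 0 nor 2 is an isolated point of $K$ and*

$$\min K+\max K\le2.$$

*Proof.* Write $\ell=\min K$ and $u=\max K$. An admissible $Q$ has no atom at 0 or 2, so neither point can be isolated in its support. If $\ell+u>2$, put $d=\max(0,1-\ell)$ and choose $c$ with $d<c<u-1$. For odd $k$,

$$E\{Y(1-Y)^k\}\le d^k-c^kQ(1+c,2).$$

The right side is negative for large $k$, contrary to (2.2).

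Conversely, suppose $K$ satisfies the conditions. Choose a sequence $(y_j)_{j\ge1}$ in $K\cap(0,2)$ which is dense in $K$. For each $j$ there is $x_j\in K$ with $0<x_j\le2-y_j$. Indeed, if $\ell>0$ we take $x_j=\ell$, and if $\ell=0$ then $K$ has positive points arbitrarily close to 0. Define

$$Q=\sum_{j\ge1}2^{-j}\,\frac{x_j\delta_{y_j}+y_j\delta_{x_j}}{x_j+y_j}.$$

This measure has support $K$. The contribution of the $j$th term to (2.2) is a positive multiple of $(1-x_j)^k-(y_j-1)^k$, which is nonnegative for odd $k$. □

We return to the shock model. The examples of [7] show that an SDFR survival law can arise from shock resistance probabilities that are not completely monotone. In fact every nonexponential SDFR law with bounded rates arises in this way.

**Theorem 2.6.** *Let $\bar S(t)=Ee^{-t\Theta}$, where $\Theta>0$ is bounded and its support has endpoints $\theta_0<\theta_1$. There is a number $\lambda_*$ with*

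$$\tfrac12(\theta_0+\theta_1)\le\lambda_*<\theta_1$$

*such that $S$ is a shock model (2.1) of intensity $\lambda$ iff $\lambda\ge\lambda_*$. For $\lambda_*\le\lambda<\theta_1$, the sequence $\bar P_k$ is not completely monotone.*

*Proof.* By Lemma 2.1 and (2.3), an intensity $\lambda>0$ is possible iff

$$f_k(\lambda)=E\{\Theta(\lambda-\Theta)^k\}\ge0\quad\text{for all odd }k.$$

Each $f_k$ is continuous and increasing, and $f_k(\theta_1)\ge0$. Theorem 2.5 excludes $\lambda<(\theta_0+\theta_1)/2$. Hence the possible intensities form a half line $[\lambda_*,\infty)$ with the stated lower bound.

Choose $c\in(\theta_0,\theta_1)$ and put $w=E(\Theta1_{\{\Theta\le c\}})\in(0,\theta_1)$. For $c<\lambda<\theta_1$,

$$f_k(\lambda)\ge w(\lambda-c)^k-\theta_1(\theta_1-\lambda)^k.$$

This is nonnegative for all odd $k$ once $(\theta_1-\lambda)/(\lambda-c)\le w/\theta_1$. Thus $\lambda_*<\theta_1$.

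For $\lambda_*\le\lambda<\theta_1$, the $\bar P_k$ are the moments of the bounded variable $1-\Theta/\lambda$, which is negative with positive probability. Compactly supported laws are determined by their moments, so no law on $[0,1]$ has these moments. Hausdorff's theorem gives the last assertion, as in [7, Theorem 2.5]. □

In view of Theorem 2.3, one might expect $\int B^{-1}d\nu\le1$ to be the exact condition for a completion. It is not.

**Counterexample.** Let

$$Q=\tfrac1{65}\big(5\delta_{1/4}+40\delta_{1/2}+17\delta_{4/3}+3\delta_{5/3}\big).$$

For odd $k$ we have $E\{Y(1-Y)^k\}=\frac1{13}(2/3)^kd_k$, where

$$d_k=\tfrac14(9/8)^k+4(3/4)^k-\tfrac{68}{15}\,2^{-k}-1.$$

The numbers $d_1,d_3,\dots,d_{11}$ exceed $0.01,\ 0.47,\ 0.25,\ 0.06,\ 0.01,\ 0.07$ respectively. For $k\ge13$ we have $\frac14(9/8)^k>1.15$ and $\frac{68}{15}2^{-k}<0.001$, so again $d_k>0$. Thus $Q$ is admissible, but

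$$\int_{(1,2)}\frac{Q(dy)}{B(y)}=\frac{17\cdot\frac{25}{9}+3\cdot6}{65}=\frac{587}{585}>1.$$

Consequently no single inequality $\int f\,d\nu\le1$ characterizes the measures with a completion, since point masses would force $f=1/B$. The best constant in (2.8) lies between $587/585$ and $21/20$. We have not determined it.

We close with other mixture families. Let $C$ satisfy the hypotheses of Lemma 2.2, and suppose also that $C(-x)$ is positive and nonincreasing on $[0,R)$. Examples are the Poisson family, with $C(x)=e^x$ and $x_1=1$, and the negative binomial families, with $C(x)=(1-x)^{-r}$, $r>0$, and $x_1=1/(1+r)$. Call the law of a random variable $X$ in $(-R,R)$ *$C$-admissible* if the numbers

$$\pi_k=\gamma_kE\{X^k/C(X)\},\qquad k\ge0,$$

exist and form a probability mass function.

**Theorem 2.7.** *Under these assumptions on $C$, let $0<a<R$ and $b=\max(a,x_1)$. Every $C$-admissible law satisfies*

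$$P(X\le-a)\le\Big\{1+\frac{aC(b)}{bC(-a)}\Big\}^{-1}. \tag{2.11}$$

*Exactly one such law attains the bound, and it is carried by $\{-a,b\}$. A finite measure $\nu$ on $(-R,0)$ has a positive multiple which is the restriction of a $C$-admissible law iff $\int C(|x|)/C(x)\,\nu(dx)<\infty$.*

*Proof.* Let $g$ be an odd power series with nonnegative coefficients and $g\le C$ on $[0,R)$. Combining the inequalities $\pi_k\ge0$ for odd $k$, as in (2.4), gives

$$E\Big[\Big\{1+\frac{g(|X|)}{C(X)}\Big\}1_{\{X<0\}}\Big]\le P(X<0)+E\Big[\frac{g(X)}{C(X)}1_{\{X\ge0\}}\Big]\le1. \tag{2.12}$$

For $g=g_a$, the expression in braces is strictly increasing in $|X|$ on $\{X<0\}$. This proves (2.11), and shows that equality forces $X\in\{-a,b\}$ almost surely. The choice $g(x)=C(x)-C(-x)$ in (2.12) gives $E[1_{\{X<0\}}C(|X|)/C(X)]\le1$, so the integrability condition is necessary.

To attain (2.11), normalize the measure

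$$\delta_{-a}+\frac{aC(b)}{bC(-a)}\,\delta_b.$$

For odd $k$, the integral of $x^k/C(x)$ against it is $(ab^{k-1}-a^k)/C(-a)\ge0$.

Given a nonzero $\nu$ satisfying the integrability condition, normalize instead the finite measure

$$\int\Big\{\delta_x+\frac{C(|x|)}{C(x)}\,\delta_{|x|}\Big\}\,\nu(dx),$$

for which these odd integrals vanish. For $\nu=0$, take $X=0$.

In each construction $\pi_k\ge0$ for all $k$, and $E\{C(|X|)/C(X)\}<\infty$. Fubini's theorem then gives $\sum_k\pi_k=1$. □

For a real valued Poisson mixing variable, the sharp bound is

$$P(X\le-a)\le\begin{cases}(1+ae^{1+a})^{-1},&0<a\le1,\\ (1+e^{2a})^{-1},&a\ge1.\end{cases}$$

The laws attaining it belong to the two-point family of Townes [8, Proposition 4.1], and Theorem 2.7 shows that they are extremal among all mixing laws. In [8], finiteness of $E(e^{|X|}1_{\{X<0\}})$ is proved necessary, while finiteness of $E(e^{2|X|}1_{\{X<0\}})$ is one of the sufficient conditions. By Theorem 2.7, the latter is also necessary, and it describes exactly the possible negative parts up to a constant factor.
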